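# Sample size barriers for covariance estimation with eigenvalue gap penalties

Claude

*Autonomous unpublished manuscript*

The *Cover* method of Huang and Lee (2016) ties sample eigenvalues by penalizing their gaps. Its oracle property was established for fixed dimension $p$, assuming that the criterion has only one local minimizer. This paper determines how far that result extends. The data are Gaussian, the distinct population eigenvalues are bounded and separated, $p\to\infty$ and $p/n\to0$.

For a nonspherical covariance matrix, the oracle estimate can be the only local minimizer only if $n$ is at least of order $p^3$. It can be a global minimizer only if $n$ is at least of order $p^2$ divided by the smallest multiplicity. Both orders are attained. The second threshold is found with its exact constant, and so is the first when a simple eigenvalue borders the smallest gap. If each gap may have its own nonrandom concave penalty, then recovering every multiplicity pattern in a fixed class by global minimization requires $n$ of order $p^{4/3}$, and an explicit penalty attains this order.

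Keywords and phrases: Concave penalty, Eigenvalue multiplicity, Lower bound, Oracle property, Semicircle law, Spurious local minimizer.

## 1. INTRODUCTION

Repeated eigenvalues are a basic form of parsimony in a covariance matrix. Huang and Lee (2016) produce them by placing a truncated $L_1$ penalty on the gaps between consecutive eigenvalues. Their Theorem 1 takes $p$ fixed and assumes a single local minimizer. It concludes that, with probability tending to one, *Cover* returns the oracle estimate, which averages the sample eigenvalues over the true clusters (Anderson, 1963). Since the method is intended for large $p$, one would like to know how large $p$ may be, and whether another gap penalty would do better.

Eigenvalues have since been tied through penalized likelihoods (e.g., Tyler and Yi, 2020; Szwagier et al., 2025) and information criteria (Szwagier and Pennec, 2023). When $p$ is proportional to $n$, there are results on the separation of sample clusters (Bai and Silverstein, 1999) and on counting spikes (e.g., Passemier and Yao, 2012; Bai et al., 2018). To our knowledge, none of this work gives the sample size that a gap-penalized criterion needs as $p$ grows.

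The closest theory concerns concave penalties in sparse regression. Under suitable design conditions, the oracle is reached by reweighting (Fan et al., 2014), is a global minimizer (Zhang and Zhang, 2012), and is the only stationary point (Loh and Wainwright, 2017). For eigenvalues we show that such guarantees are separated by powers of $p$. The table summarizes the results, which assume condition (A) below.

| Requirement | Order of $n$ |
|---|---|
| The oracle is the only local minimizer for *Cover* (Theorem 1) | $p^3$ |
| The oracle is a global minimizer for *Cover*, or for the best concave penalty common to all gaps (Theorem 2) | $p^2/$(smallest multiplicity) |
| A global minimizer finds every pattern in a fixed class, with the best nonrandom concave penalty for each gap (Theorem 3) | $p^{4/3}$ |

By contrast, the *Cover* iteration started at the sample eigenvalues finds the oracle whenever $p/n\to0$. All three barriers therefore come from the criteria, and not from a lack of information in the data.

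Section 2 sets up the problem and describes the sample clusters. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses their scope.

## 2. EIGENVALUE REGULARIZATION WHEN $p$ GROWS

Let $S$ be the sample covariance matrix of $n$ independent $N(0,\Sigma)$ vectors, with eigenvalues $y_1\ge\dots\ge y_p$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$ take the values $\zeta_1>\dots>\zeta_J$ on clusters $\Omega_1,\dots,\Omega_J$ of sizes $m_1,\dots,m_J$. Put
$$\gamma_j=\zeta_j-\zeta_{j+1},\qquad \gamma=\min_j\gamma_j,\qquad H_j=\frac{m_jm_{j+1}}{m_j+m_{j+1}},\qquad \kappa=\frac{64}{9\pi^2}\approx0.72 .$$
The matrix $\Sigma$ may vary with $n$, subject to the following condition.

**(A)** $p\to\infty$ and $p/n\to0$, the $\zeta_j$ stay in a compact subset of $(0,\infty)$, and the $\gamma_j$ are bounded away from zero.

In particular $J$ is bounded. Constants $C$ depend only on the bounds in (A), and "w.h.p." means with probability tending to one.

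Let $\hat\zeta_j$ be the mean of $y$ on $\Omega_j$, and let $\hat\gamma_j=\hat\zeta_j-\hat\zeta_{j+1}$. The oracle estimate $x^\circ$ equals $\hat\zeta_j$ on $\Omega_j$. With $\delta=\|S-\Sigma\|$ in spectral norm, Weyl's inequality gives $|y_i-\lambda_i|\le\delta$.

### 2.1 The criteria

We study
$$\Gamma(x)=\|y-x\|^2+\sum_{k=1}^{p-1}\phi_k(x_k-x_{k+1}),\qquad x_1\ge\dots\ge x_p. \tag{1}$$
A *concave penalty* is a concave nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. A jump at zero is allowed, so the $L_0$, $L_1$, SCAD and MCP penalties are all included. Each $\phi_k$ is of this kind, and global minimizers exist by lower semicontinuity. After division by $n^2$, criterion (5) of Huang and Lee is the case
$$\phi_k(t)=2a\min(t,b),\qquad a=\frac{\tau_1}{2n\tau_2},\quad b=\frac{\tau_2}{n}. \tag{2}$$

Every local minimizer satisfies
$$y_p\le x_p\le x_1\le y_1, \tag{3}$$
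since otherwise moving an extreme level inward lowers $\Gamma$. Clipping any $x$ to $[y_p,y_1]$ also cannot increase $\Gamma$. The constraint $x_p\ge0$ of the original criterion may therefore be omitted.

The *cuts* of $x$ are the indices $k$ with $x_k>x_{k+1}$. Let $T$ be the set of cuts of $\lambda$. We say that $x$ has the *true pattern* if its set of cuts is $T$.

We often use the identity behind Ward's (1963) method. Pooling two groups of sizes $s,t$ and means $\mu',\mu''$ raises the residual sum of squares by
$$\frac{st}{s+t}(\mu'-\mu'')^2. \tag{4}$$

### 2.2 The shape of a sample cluster

Let $r_j$ be the range of $y$ on $\Omega_j$ and let $\sigma_j=\zeta_j\sqrt{m_j/n}$. Let $\xi$ have the semicircle density $\sqrt{4-u^2}/(2\pi)$ on $[-2,2]$.

**Lemma 1.** *Under (A), w.h.p. $\delta\le C\sqrt{p/n}$ and $r_j\le C\{\max(m_j,\sqrt p)/n\}^{1/2}$ for all $j$. For clusters with $m_j\ge\sqrt p$, the empirical distribution of $(y_i-\hat\zeta_j)/\sigma_j$, $i\in\Omega_j$, converges in probability to the law of $\xi$.*

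*Proof.* Let $X$ be an $n\times m$ standard Gaussian matrix, $M$ a fixed symmetric matrix, and $\mu\ge m$. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) on a $1/4$-net of the unit sphere with at most $9^m$ points. With probability at least $1-2e^{-\mu}$,
$$\|X'MX-\operatorname{tr}(M)I\|\le C(\|M\|_F\sqrt\mu+\|M\|\mu). \tag{5}$$
The choice $M=I$ and $m=\mu=p$ gives the bound on $\delta$.

Take $\Sigma$ diagonal, fix $j$, and set $\mu=\max(m_j,\sqrt p)$. Write the data columns in $\Omega_j$ as $\sqrt{\zeta_j}X$ and the other columns as $Y_2$. Partition $S$ accordingly. On the event $\|S_{22}-\Sigma_{22}\|\le\gamma/4$, which depends only on $Y_2$, define for $|z-\zeta_j|\le\gamma/4$
$$F(z)=S_{11}-S_{12}(S_{22}-z)^{-1}S_{21}=S_{11}-\frac{\zeta_j}{n}X'M(z)X,$$
where $M(z)=Y_2(S_{22}-z)^{-1}Y_2'/n$. If $J=1$, take $F=S$ and $M=0$.

The matrix $M(z)$ and its derivative have rank at most $p$ and norm at most $C$. Hence $f(z)=\zeta_j\operatorname{tr}M(z)/n$ is Lipschitz with constant $Cp/n$. So is $F$ w.h.p., because $\|S_{12}\|\le\delta$. Apply (5) conditionally on $Y_2$ on a grid of mesh $1/p$. Since $pe^{-\mu}\to0$, w.h.p.
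$$\sup_z\|F(z)-S_{11}+f(z)I\|\le C\sqrt{p\mu}/n .$$

The matrix $S_{22}-z$ is invertible and has exactly $l=m_1+\dots+m_{j-1}$ positive eigenvalues. Inertia is additive over Schur complements, so $y_{l+i}$ is the $i$th largest eigenvalue of $F(y_{l+i})$. Writing $s_i$ for the ordered eigenvalues of $S_{11}$, we obtain
$$y_{l+i}=s_i-f(y_{l+i})+O(\sqrt{p\mu}/n),\qquad 1\le i\le m_j .$$

By (5), the $s_i$ have range at most $C\sqrt{\mu/n}$. Thus $r_j\le C\sqrt{\mu/n}+C(p/n)r_j$, which proves the bound on $r_j$. It follows that $y_{l+i}-s_i$ is constant in $i$, up to an error $o(\sqrt{\mu/n})$.

Finally, Bai and Yin (1988) show that the spectral distribution of $\sqrt{n/m}\,(X'X/n-I)$ tends to the law of $\xi$ when $m\to\infty$ and $m/n\to0$. These eigenvalues are bounded w.h.p., so their mean tends to zero, and the last assertion follows. □

Define
$$W_j=\sum_{i\in\Omega_j}(y_i-\hat\zeta_j)^2,\qquad D_j=\sum_{i\in\Omega_j}(y_i-\hat\zeta_j)_+ .$$
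Let $G_j$ be the largest reduction of $W_j$ obtained by fitting two levels on $\Omega_j$. The best such fit splits the cluster into two runs. Put $D=\max_jD_j$ and $G=\max_jG_j$.

**Lemma 2.** *Under (A),*
$$D=\Big\{\frac4{3\pi}+o_P(1)\Big\}\max_j m_j\sigma_j,\qquad G=\{\kappa+o_P(1)\}\max_jm_j\sigma_j^2 .$$
*Moreover, w.h.p. every $j$ satisfies $W_j\le2G$ and*
$$\sum_{i\in\Omega_j}(\hat\zeta_j-a/m_j-y_i)_+\le 2a/3\quad\text{for all }a\ge D. \tag{6}$$

*Proof.* Some cluster has $m_j\ge p/J$. By the bound on $r_j$, clusters with $m_j<\sqrt p$ have $D_j$ and $W_j$ negligible relative to the stated orders of $D$ and $G$. It remains to treat the other clusters. Their standardized values are bounded, and $E\xi_+=4/(3\pi)$ and $E\xi^2=1$. This gives the limits of $D_j/(m_j\sigma_j)$ and $W_j/(m_j\sigma_j^2)$.

By (4), splitting off a fraction $u$ of the cluster gains at most $Cu\,m_j\sigma_j^2$. Hence $G_j/(m_j\sigma_j^2)$ converges to
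$$\sup_{0\le t<1}\frac{[E\{\xi 1(\xi>2t)\}]^2}{P(\xi>2t)P(\xi\le2t)}=\kappa\sup_{0\le t<1}\frac{(1-t^2)^3}{1-q^2},\qquad q=\frac4\pi\int_0^t\sqrt{1-u^2}\,du .$$
If $t^2\le1/2$, then $q^2\le16t^2/\pi^2\le7t^2/4\le1-(1-t^2)^3$. If $t^2\ge1/2$, then $1-q^2\ge1-q\ge\frac4{3\pi}(1-t^2)^{3/2}\ge(1-t^2)^3$. So the limit is $\kappa$, attained at $t=0$. Since $2\kappa>1$, also $W_j\le2G$ w.h.p.

The left side of (6) decreases in $a$, so it suffices to check (6) at $a=D_j$. Put $t_0=4/(3\pi)$. The density of $\xi$ is at most $1/\pi$, and therefore
$$E(-t_0-\xi)_+=t_0-\int_0^{t_0}P(\xi>u)\,du\le\frac{t_0}2+\frac{t_0^2}{2\pi}<\frac{2t_0}3 .$$
This proves (6). □

## 3. A SINGLE LOCAL MINIMIZER: ORDER $p^3$

### 3.1 The local minimizers for *Cover*

Consider (2) with $a>0$. For $A\subset\{1,\dots,p-1\}$ put
$$\Gamma_A(x)=\|y-x\|^2+2a\sum_{k\notin A}(x_k-x_{k+1})+2ab|A| .$$
Then $\Gamma=\min_A\Gamma_A$, and each $\Gamma_A$ has a unique minimizer $x^A$.

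The set $A$ divides the indices into runs. On a run $I$ the penalty telescopes to $2a$ times the range of $x$, so the solution clips $y$ at two levels, much as in Won et al. (2013). Let $\mu_I$ be the mean of $y$ on $I$, and define $v_\pm$ by
$$\sum_I(y_i-v_+)_+=a=\sum_I(v_--y_i)_+ .$$
Minimizing over the two levels shows that $x^A$ clips $y$ on $I$ to
$$[\min(\mu_I,v_-),\ \max(\mu_I,v_+)]. \tag{7}$$
These values stay within the range of $y$ on $I$, so the runs join into an ordered vector. The run *collapses* to $\mu_I$ exactly when $\sum_I(y_i-\mu_I)_+\le a$. We need three consequences.

**(P1)** For all $i$, $|x_i^A-y_i|\le a$. Gaps of $x^A$ inside a run are at most those of $y$.

**(P2)** Suppose $k$ divides a run into parts of sizes $s,t$, on which $y$ has means $\mu',\mu''$. Then
$$x^A_k-x^A_{k+1}\le(\mu'-\mu''-a/s-a/t)_+ .$$
Indeed, if this gap is positive, clipping removes total mass $a$ from the first part and adds $a$ to the second.

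**(P3)** Every local minimizer $x$ equals $x^A$ for $A=\{k:x_k-x_{k+1}>b\}$, because the convex function $\Gamma_A$ lies above $\Gamma$ and touches it at $x$. Conversely, suppose the gaps of $x^A$ exceed $b$ on $A$ and are less than $b$ off $A$. Then $\Gamma=\Gamma_A$ nearby, so $x^A$ is a local minimizer.

One step of the difference convex algorithm of Huang and Lee replaces $x$ by $x^A$, with $A=\{k:x_k-x_{k+1}\ge b\}$. Take $a=p$ and $b=\gamma/2$, and start at $y$. Under (A), w.h.p. $A=T$ and $x^T=x^\circ$, and the iteration stops there. This amounts to thresholding the sample gaps, an idea used by Passemier and Yao (2012), and serves here only as a benchmark.

### 3.2 Theoretical properties

Set
$$N_3=\kappa\,\frac{\max_j\zeta_j^2m_j^3}{\gamma^2}\asymp p^3 .$$

**Theorem 1.** *Assume (A) and $J\ge2$.*

*(a) If $\liminf n/N_3>1$, there are nonrandom $a,b$ such that w.h.p. $x^\circ$ is the only local minimizer for Cover.*

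*(b) If $\limsup n/N_3<1/36$, then w.h.p. no pair $a,b$ makes $x^\circ$ the only local minimizer. The constant $1/36$ can be replaced by $1$ if $\gamma_j=\gamma$ for some $j$ with $\min(m_j,m_{j+1})=1$.*

*(c) If $m_1=1$ and $n/p^3\to0$, then w.h.p. no concave penalty $\phi_k\equiv\phi$ makes $x^\circ$ the only local minimizer.*

Parts (b) and (c) hold for all penalties simultaneously, so they cover every data-driven choice.

*Proof.* By Lemma 2, $D=\{1+o_P(1)\}(\gamma/2)\sqrt{N_3/n}$.

(a) For some fixed $\epsilon>0$, w.h.p. $D\le a:=(1-\epsilon)\gamma/2$. Take $b=\epsilon\gamma/2$, and let $x=x^A$ be a local minimizer as in (P3). By (P1), its gaps on $T$ are at least $\gamma-2\delta-2a>b$, so $T\subset A$. Each run then lies in one cluster, so gaps off $T$ are at most $2\delta<b$. Hence $A=T$, and $a\ge D$ gives $x=x^\circ$.

(b) We begin with two observations valid for any common concave $\phi$ that makes $x^\circ$ a local minimizer. Lowering all coordinates above a true cut by $t$ changes the loss by only $O(t^2)$. Raising by $t$ all coordinates up to the last $i\in\Omega_j$ with $y_i>\hat\zeta_j$ changes $\Gamma$ by $\phi(t)-2tD_j+O(t^2)$. The one-sided derivatives therefore satisfy
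$$\phi'(\hat\gamma_j-)=0\ \text{ for all }j,\qquad \phi'(0+)\ge2D. \tag{8}$$
For (2) this means $b<\min_j\hat\gamma_j$ and $a\ge D$. We assume these inequalities and construct a second local minimizer.

Choose $j$ with $\gamma_j=\gamma$, with $\min(m_j,m_{j+1})=1$ under the second hypothesis of (b). Let $k$ be the last index of $\Omega_j$. Under either hypothesis, w.h.p. $a\ge(1/2+\epsilon)\gamma$ for some fixed $\epsilon>0$.

Every cluster collapses when used as a run. It still collapses after its top element is removed, since this lowers the mean and hence the total deviation below the mean. By symmetry the same holds for the bottom element.

*Case 1: $b<\gamma/2-2\delta$.* Take as runs the pair $\{k,k+1\}$ and what remains of each cluster. The pair collapses because $(y_k-y_{k+1})/2\le a$, and so do the other runs. The gaps between runs are at least $\gamma/2-2\delta$. By (P3) this is a local minimizer, and it differs from $x^\circ$.

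*Case 2: $b\ge\gamma/2-2\delta$, and $b>\hat\gamma_l-a/H_l$ for some $l$.* Join $\Omega_l$ and $\Omega_{l+1}$ into one run, keeping the other clusters as runs. By (P1) and (P2), all gaps inside the joined run are less than $b$. Since $a\ge D$, (7) places its levels in $[\hat\zeta_{l+1},\hat\zeta_l]$. The gaps between runs are thus at least those of $x^\circ$, and exceed $b$. Again (P3) gives a second local minimizer.

If $\min(m_j,m_{j+1})=1$, then $H_j<1$ and $\hat\gamma_j-a/H_j<\gamma/2-2\delta$. Cases 1 and 2 are then exhaustive, which proves the second claim of (b). Under the first hypothesis, w.h.p. $a\ge3\hat\gamma_j$, and one case remains.

*Case 3: $\gamma/2-2\delta\le b\le\hat\gamma_l-a/H_l$ for all $l$.* Here $H_j>3$, so $m_{j+1}>3$. Move the true cut from $k$ to $k+1$, which creates the run $I=\Omega_j\cup\{k+1\}$. Its gap at $k$ is zero by (P2), and its other gaps are at most $2\delta<b$. Its top level is at most $\hat\zeta_j$, so the cut above it, if any, still has gap greater than $b$.

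Put $v=\hat\zeta_j-a/m_j$. Then $\mu_I\ge\hat\zeta_j-\hat\gamma_j/(m_j+1)\ge v$, and (6) gives
$$\sum_I(v-y_i)_+\le2a/3+\hat\gamma_j\le a .$$
By (7), the bottom level on $I$ is at least $v$.

The rest of $\Omega_{j+1}$ collapses to a level lying below $\hat\zeta_{j+1}$ by at most $2\delta/(m_{j+1}-1)<a/m_{j+1}$. The gap at $k+1$ is therefore at least $\hat\gamma_j-a/m_j>b$. The gap at the next true cut, if any, is at least $\hat\gamma_{j+1}-a/m_{j+1}>b$. So (P3) applies once more.

(c) Now $D\to\infty$ in probability. If $x^\circ$ is a local minimizer, (8) gives $\phi'(0+)>2(y_1-y_p)$. Let $x^*$ minimize $\Gamma$ subject to $x_1=x_2$. By clipping, it satisfies (3).

For $x$ near $x^*$, let $\tilde x$ be obtained by lowering $x_1$ to $x_2$, and put $t=x_1-x_2$. Then
$$\Gamma(x)-\Gamma(\tilde x)\ge\phi(t)-2t(y_1-x_2)\ge0 .$$
Since $\Gamma(\tilde x)\ge\Gamma(x^*)$, the point $x^*\ne x^\circ$ is a local minimizer. □

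Condition (8) is deterministic, so it also applies when $p$ is fixed. In that case, if an eigenvalue is repeated, $\sqrt nD$ has an unbounded limit law (Anderson, 1963). The tuning conditions in Theorem 1 of Huang and Lee should therefore include $\tau_1/(\tau_2\sqrt n)\to\infty$.

## 4. GLOBAL MINIMIZATION WITH A COMMON PENALTY: ORDER $p^2$

Spurious local minimizers are harmless if (1) is minimized globally. This lowers the required sample size to
$$N_2=\kappa\,\frac{\max_j\zeta_j^2m_j^2}{\tau^*},\qquad \tau^*=\min_jH_j\gamma_j^2 .$$
Note that $N_2\asymp p^2/\min_jm_j$.

**Theorem 2.** *Assume (A) and $J\ge2$.*

*(a) If $\liminf n/N_2>1$, there are nonrandom $a,b$ such that w.h.p. $x^\circ$ is the unique global minimizer for Cover.*

*(b) If $\limsup n/N_2<1$, then w.h.p. no concave penalty $\phi_k\equiv\phi$ makes $x^\circ$ a global minimizer. If also $J=2$, then w.h.p. no such penalty has a global minimizer with the true pattern.*

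*Proof.* By Lemma 2, $G=\{1+o_P(1)\}\tau^*N_2/n$.

(a) For some fixed $\epsilon>0$, w.h.p. $G<\tau:=(1-\epsilon)\tau^*$. Take $a=p^2$ and $b=\tau/(2a)$, and let $x$ be a global minimizer with $K$ distinct values.

No gap of $x$ lies in $(0,b]$. Otherwise, by (3), lowering the coordinates above that gap by a small $t$ would change $\Gamma$ by at most $2t(py_1-a)+pt^2<0$. Hence
$$\Gamma(x)=\|y-x\|^2+\tau(K-1),\qquad \Gamma(x^\circ)\le\sum_jW_j+\tau(J-1). \tag{9}$$

We first treat the noiseless problem. Any vector $x'$ with $K'<J$ distinct values satisfies
$$\|x'-\lambda\|^2\ge(J-K')\tau^*. \tag{10}$$
To see this, assign each cluster to the value of $x'$ nearest to its $\zeta_j$. This does not increase the error, and it forms at most $K'$ groups of consecutive clusters. Build each group from the top down. By (4), adding $\Omega_{j+1}$ costs at least $H_j\gamma_j^2$, which proves (10).

Now obtain $x'$ from $x$ by rounding to $\zeta_j$ every value within $\sqrt\delta$ of $\zeta_j$. If $K_j$ distinct values are rounded to $\zeta_j$, then $x'$ has $K'=K-\sum_j(K_j-1)_+$ distinct values.

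Call $i\in\Omega_j$ good if $x_i'=\zeta_j$. For good $i$, let $z_i$ be the projection of $x_i$ onto $[\zeta_j-\delta,\zeta_j+\delta]$. For the other $i\in\Omega_j$, let $z_i$ be one of these projected values, or $\zeta_j$ if there are none. Then $z$ has at most $\max(K_j,1)$ values on $\Omega_j$. The definition of $G$ and the bound $W_j\le2G$ give
$$\sum_{\Omega_j}(y_i-z_i)^2\ge W_j-(K_j-1)_+G .$$

For good $i$ we have $|y_i-x_i|\ge|y_i-z_i|$. For the others, $|x_i-\zeta_j|>\sqrt\delta$ and $|x_i'-\zeta_j|\le\{1+o(1)\}|x_i-\zeta_j|$. Hence, for large $n$,
$$(y_i-x_i)^2-(y_i-z_i)^2\ge(|x_i-\zeta_j|-\delta)^2-4\delta^2\ge(1-\epsilon/2)(x_i'-\zeta_j)^2 .$$
Summing and using (9),
$$0\ge\Gamma(x)-\Gamma(x^\circ)\ge(K-K')(\tau-G)+\tau(K'-J)+(1-\epsilon/2)\|x'-\lambda\|^2 .$$

If $K'<J$, the right side is positive by (10). So all three terms are nonnegative and must vanish. Thus $K=K'=J$ and $x'=\lambda$, which means that $x$ has the true pattern. By (9), $x=x^\circ$.

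(b) W.h.p. $G>\min_jH_j\hat\gamma_j^2$. Suppose that $x^\circ$ is a global minimizer. By (8) and concavity, $\phi(\hat\gamma_j)=\sup\phi$ for every $j$. Pooling $\Omega_j$ and $\Omega_{j+1}$ shows that $\sup\phi\le H_j\hat\gamma_j^2$. Making the best split of a cluster shows that $G\le\sup\phi$. This is a contradiction.

Now let $J=2$, and let a global minimizer $x$ have the true pattern, with gap $g>0$. Comparison with the best constant vector gives
$$\phi(g)\le H_1\{\hat\gamma_1^2-(\hat\gamma_1-g)^2\}\le H_1\hat\gamma_1\min(\hat\gamma_1,2g).$$
Let $x^\circ+v$ be the fit after the best split, and let $e\le2\delta$ be its new gap. Then $|v_i|\le e$ and $\langle y-x,v\rangle=\|v\|^2=G$.

With $t=\min(1,g/e)$, the vector $x+tv$ is ordered. Its old gap shrinks and its new gap is at most $g$, while the loss falls by $(2t-t^2)G\ge tG$. Hence $tG\le\phi(g)$. Whether $t=1$ or $t=g/e$, this gives $G\le H_1\hat\gamma_1^2$ for small $\delta$, again a contradiction. □

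For a single spike, $\Sigma=I+\gamma uu'$ with $\|u\|=1$, both constants are exact:
$$N_2\sim\frac{64}{9\pi^2}\frac{p^2}{\gamma^2},\qquad N_3\sim\frac{64}{9\pi^2}\frac{p^3}{\gamma^2}.$$
When $p\ll n\ll p^2$, the iteration in Section 3.1 finds the oracle, although exact minimization gives the wrong pattern for every tuning.

## 5. GLOBAL MINIMIZATION WITH RANK-DEPENDENT PENALTIES: ORDER $p^{4/3}$

We now let $\phi_k$ depend on $k$, $n$ and $p$, but not on the data. Fix $0<\gamma_0\le1/200$. Let $\mathcal S$ be the class of covariance matrices whose eigenvalues lie in $[1,2]$ and whose distinct eigenvalues differ by at least $\gamma_0$.

By Theorem 2(b), a common penalty needs $n$ of order $p^2$ to recover every pattern in $\mathcal S$. A better choice is
$$\phi_k(t)=\frac{\gamma_0}{10}\,\frac{k(p-k)}{p}\,t+\frac{\gamma_0^2}{10}\,1(t>0). \tag{11}$$
The first term sums to a multiple of $\sum_{i<l}(x_i-x_l)$. This is the pairwise fusion used in OSCAR (Bondell and Reich, 2008), and Tyler and Yi (2020) use such weights on log-eigenvalues. The second term is the jump penalty of change-point analysis (e.g., Boysen et al., 2009). At the critical sample size, the first term ties clusters larger than $p^{2/3}$ and the second ties the rest.

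**Theorem 3.** *Let $p\to\infty$ and $p/n\to0$.*

*(a) There is a constant $C_0=C_0(\gamma_0)$ with the following property. If $n\ge C_0p^{4/3}$, then for the penalties (11),*
$$\inf_{\Sigma\in\mathcal S}P_\Sigma(\text{every global minimizer has the true pattern})\to1 .$$

*(b) If $n\le p^{4/3}/4$, then for every choice of nonrandom concave penalties $\phi_1,\dots,\phi_{p-1}$,*
$$\inf_{\Sigma\in\mathcal S}P_\Sigma(\text{some global minimizer has the true pattern})\to0 .$$

In (a), averaging $y$ over the selected clusters returns $x^\circ$.

*Proof.* Lemma 1 holds along every sequence in $\mathcal S$, and hence uniformly over $\mathcal S$.

(a) Put $\omega_i=\gamma_0(p+1-2i)/(20p)$ and $z=y-\omega$. Summation by parts shows that, up to a constant,
$$\Gamma(x)=\|z-x\|^2+0.1\gamma_0^2\times(\text{number of cuts of }x).$$
W.h.p. $|z_i-\lambda_i|\le\gamma_0/10$ for all $i$.

Let $x$ be a global minimizer, and project each $x_i$ onto $[\lambda_i-\gamma_0/10,\lambda_i+\gamma_0/10]$. The result is ordered, and no term $(z_i-x_i)^2$ increases. The only new cuts are the true cuts that $x$ missed.

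For a missed cut $k$, the terms at $k$ and $k+1$ sum to at least $0.32\gamma_0^2$ before projection and at most $0.08\gamma_0^2$ after it. An index belongs to at most two such pairs. The loss therefore falls by at least $0.12\gamma_0^2$ per missed cut, which exceeds the price of a cut. So $x$ misses no true cut.

Next compare $x$ with the vector of cluster means of $z$, which is ordered and has the true pattern. On $\Omega_j$ write $x$ as a constant plus $u$, where $u$ is nonincreasing and sums to zero. The loss that $x$ saves on $\Omega_j$ is at most $2\langle z,u\rangle-\|u\|^2$.

If $m_j\le p^{2/3}$, we use $\langle\omega,u\rangle\ge0$ to bound the saving by
$$2\langle y,u\rangle-\|u\|^2\le W_j\le m_jr_j^2\le Cp^{4/3}/n .$$
This is less than $0.1\gamma_0^2$ for large $C_0$.

If $m_j>p^{2/3}$, then $r_j\le C\sqrt{m_j/n}\le\gamma_0m_j/(20p)$ for large $C_0$. For every split of $\Omega_j$ into two runs, the two means of $\omega$ differ by exactly $\gamma_0m_j/(20p)$, while those of $y$ differ by at most $r_j$. All centered partial sums of $z$ on $\Omega_j$ are thus nonpositive, and summation by parts gives $\langle z,u\rangle\le0$.

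In both cases the saving is less than the price of one extra cut. Hence $x$ has the true pattern.

(b) Put $m=\lceil7\sqrt n\rceil$. For large $n$ we have $\sqrt p\le m=o(p)$ and $mn\le8n^{3/2}\le p^2$. We use three families in $\mathcal S$, with $p/3\le k\le2p/3+1$:

| Family | Eigenvalues | Multiplicities |
|---|---|---|
| I | $1+\gamma_0,\ 1$ | $k,\ p-k$ |
| II | $2,\ 1.5,\ 1$ | $k,\ 1,\ p-k-1$ |
| III | $1.2,\ 1.1,\ 1$ | $k-m,\ 2m,\ p-k-m$ |

Call a sample typical if $\delta\le C\sqrt{p/n}$. For family III, require also that the means of $y$ on the two halves of the middle cluster differ by at least $2\sqrt{m/n}$. By Lemma 1 this difference is
$$\{1+o_P(1)\}\frac{16}{3\pi}\,1.1\sqrt{2m/n}\approx2.64\sqrt{m/n}.$$
So samples are typical with probability tending to one, uniformly over the three families.

Suppose that, for each of these matrices, some typical sample has a global minimizer with the true pattern. We derive a contradiction for large $n$. It then follows that one of the matrices fails on all its typical samples, which proves (b).

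*Step 1: the penalties are not too large.* In family I, the fitted gap $g>0$ minimizes $H_1(\hat\gamma_1-t)^2+\phi_k(t)$ over $t\ge0$. Hence $\phi_k(g)\le H_1\hat\gamma_1^2$, and a supporting line of $\phi_k$ at $g$ has slope $2H_1(\hat\gamma_1-g)\ge0$. Since $H_1\le p/4$ and $\hat\gamma_1\le2\gamma_0$,
$$\phi_k(t)\le p\gamma_0(\gamma_0+t),\qquad t\ge0. \tag{12}$$
Define $w_k=4\{\phi_k(1/2)-\phi_k(1/4)\}$. Concavity and (12) give
$$0\le w_k\le2\phi_k(1/2)\le p/196. \tag{13}$$

*Step 2: the penalties are nearly linear.* Let $x$ be a global minimizer with the true pattern in family II, with $k\le2p/3$. Comparison with $x^\circ$ and (12) give $\|x-x^\circ\|^2\le p/100$. Each outer cluster has at least $p/4$ elements, so its fitted level is within $0.2$ of its mean. Together with (3), this places $L=x_1-x_p$ in $[1/2,2]$.

Vary only the level of the middle eigenvalue. For some constant $t_1$, the function
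$$\phi_k(t)+\phi_{k+1}(L-t)+(t-t_1)^2,\qquad 0\le t\le L,$$
attains its minimum $M$ at an interior point $g$.

Replace the two concave terms by supporting lines at $g$. The resulting quadratic is at least $M$ on $[0,L]$ and equals $M$ at $g$, so it is $M+(t-g)^2$. The two lines therefore exceed the concave terms by at most $(t-g)^2\le4$ in total.

In particular some line $\ell$ satisfies $\ell-4\le\phi_k\le\ell$ on $[0,1/2]$. Its intercept is at most $4$ and its slope is at most $w_k+16$. Using concavity for the lower bound, we obtain
$$w_kt\le\phi_k(t)\le w_kt+8\qquad(0\le t\le1/4,\ \ p/3\le k\le2p/3). \tag{14}$$

*Step 3: the weights have little curvature somewhere.* Put $k_0=\lfloor p/2\rfloor$, and let $k$ minimize $w_k+(k-k_0)^2/p$ over $p/3\le k\le2p/3$. By (13), $\theta=(k-k_0)/p$ satisfies $|\theta|\le1/14$. Thus $k\pm m$ are also in the range, and minimality gives
$$w_{k\pm m}-w_k\ge\mp2m\theta-m^2/p. \tag{15}$$

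*Step 4: a cluster centered there is split.* Use family III with this $k$. The indices $k-m$, $k$ and $k+m$ define four runs. Denote their sizes by $n_1,\dots,n_4$ and the means of $y$ on them by $\mu_1,\dots,\mu_4$. Here $n_2=n_3=m$ and $n_1,n_4\ge p/3$.

Consider ordered vectors with levels $u_1,\dots,u_4\in[y_p,y_1]$ on these runs. Their gaps are at most $1/4$. Let $\Lambda$ be criterion (1) with each $\phi_l(t)$ replaced by $w_lt$. On these vectors, (14) gives
$$\Lambda\le\Gamma\le\Lambda+24 .$$
Completing squares, $\Lambda=\sum_rn_r(u_r-z_r)^2$ plus a constant. By (13) and (15),
$$\begin{aligned}
z_1&=\mu_1-\frac{w_{k-m}}{2n_1}\ge\mu_1-0.008,\\
z_2&=\mu_2+\frac{w_{k-m}-w_k}{2m}\ge\mu_2+\theta-\frac m{2p}=:h_+,\\
z_3&=\mu_3-\frac{w_{k+m}-w_k}{2m}\le\mu_3+\theta+\frac m{2p}=:h_-,\\
z_4&=\mu_4+\frac{w_{k+m}}{2n_4}\le\mu_4+0.008 .
\end{aligned}$$
Both $h_\pm$ are within $1/14+o(1)$ of $1.1$. Hence they lie in $[y_p,y_1]$, and $z_1\ge h_+$ and $z_4\le h_-$. Since $mn\le p^2$,
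$$h_+-h_-\ge2\sqrt{m/n}-m/p\ge\sqrt{m/n}.$$

A global minimizer with the true pattern has $u_2=u_3=u$. Raise each of $u_1,u_2$ to $h_+$ if it is smaller, and lower each of $u_3,u_4$ to $h_-$ if it is larger. The new vector is ordered. Every level that moves goes toward its $z_r$ without passing it. So $\Lambda$ falls by at least
$$m\{(h_+-u)_+^2+(u-h_-)_+^2\}\ge\frac m2(h_+-h_-)^2\ge\frac{m^2}{2n}>24 .$$
Then $\Gamma$ falls too, which is the required contradiction. □

## 6. CONCLUDING REMARKS

Under (A), the oracle theorem for *Cover* extends to $p$ of order $n^{1/3}$, with uniqueness of the local minimizer proved rather than assumed. Beyond that order, its hypothesis and its conclusion are incompatible for every nonspherical $\Sigma$. In the worst case over patterns, global minimization reaches $p$ of order $n^{1/2}$, and the best nonrandom rank-dependent concave penalties reach $n^{3/4}$.

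For a sense of scale, Example 4 of Huang and Lee has eigenvalues $9,5,3,1$ with multiplicities $4,4,4,88$, and is simulated with $n\le500$. The formulas give $N_2\approx700$ and $N_3\approx1.2\times10^5$. These figures are only indicative, since the theorems are asymptotic.

The results concern exact recovery from uncontaminated Gaussian data with the least-squares criterion (1). They do not bound the estimation loss, and they do not cover likelihood-based criteria or *RCover*. The exact constant in Theorem 1 for general multiplicities, and the exact constant in Theorem 3, remain undetermined.

## REFERENCES

Anderson, T. W. (1963), 'Asymptotic theory for principal component analysis', *The Annals of Mathematical Statistics* **34**, 122–148.

Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018), 'Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis', *The Annals of Statistics* **46**, 1050–1076.

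Bai, Z. D. and Silverstein, J. W. (1999), 'Exact separation of eigenvalues of large dimensional sample covariance matrices', *The Annals of Probability* **27**, 1536–1555.

Bai, Z. D. and Yin, Y. Q. (1988), 'Convergence to the semicircle law', *The Annals of Probability* **16**, 863–875.

Bondell, H. D. and Reich, B. J. (2008), 'Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR', *Biometrics* **64**, 115–123.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009), 'Consistencies and rates of convergence of jump-penalized least squares estimators', *The Annals of Statistics* **37**, 157–183.

Fan, J., Xue, L. and Zou, H. (2014), 'Strong oracle optimality of folded concave penalized estimation', *The Annals of Statistics* **42**, 819–849.

Huang, H.-C. and Lee, T. C. M. (2016), 'High-dimensional covariance estimation under the presence of outliers', *Statistics and Its Interface* **9**, 461–468.

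Loh, P.-L. and Wainwright, M. J. (2017), 'Support recovery without incoherence: A case for nonconvex regularization', *The Annals of Statistics* **45**, 2455–2482.

Passemier, D. and Yao, J.-F. (2012), 'On determining the number of spikes in a high-dimensional spiked population model', *Random Matrices: Theory and Applications* **1**, 1150002.

Rudelson, M. and Vershynin, R. (2013), 'Hanson–Wright inequality and sub-Gaussian concentration', *Electronic Communications in Probability* **18**, no. 82.

Szwagier, T., Olikier, G. and Pennec, X. (2025), 'Eigengap sparsity for covariance parsimony', arXiv:2504.10110.

Szwagier, T. and Pennec, X. (2023), 'The curse of isotropy: from principal components to principal subspaces', arXiv:2307.15348.

Tyler, D. E. and Yi, M. (2020), 'Lassoing eigenvalues', *Biometrika* **107**, 397–414.

Ward, J. H. (1963), 'Hierarchical grouping to optimize an objective function', *Journal of the American Statistical Association* **58**, 236–244.

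Won, J.-H., Lim, J., Kim, S.-J. and Rajaratnam, B. (2013), 'Condition-number-regularized covariance estimation', *Journal of the Royal Statistical Society Series B* **75**, 427–450.

Zhang, C.-H. and Zhang, T. (2012), 'A general theory of concave regularization for high-dimensional sparse estimation problems', *Statistical Science* **27**, 576–593.
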